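# Security Index of Generic Stable Sampled Networks under Sensor Noise: Theory and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security index counts the components needed for an undetectable attack, and it can be computed from input/output data. In practice the data are samples of a continuous-time plant, and the detector sees noise. We show that this combination can change the index, however small the noise is, and we determine the resulting value. We consider stable networks with arbitrary fixed couplings, a zero-order hold, Gaussian sensor noise, and open-loop attacks of finite duration $T$. For every sampling period and almost all time constants and dampings, we find the unit-circle zeros of every minor of the sampled transfer matrix, with their multiplicities. Consequently, the largest stealthy amplitude is infinite, bounded, or of exact order $T^{\kappa-1/2}$ for a positive integer $\kappa$. For dedicated actuators and sensors and generic weights, $\kappa$ is the difference of two minimum flow costs. Every $\kappa$ occurs, and a component can be attackable even though its continuous-time and sampled indices are both infinite. We also compute the new index from exact, persistently exciting data of a controllable and observable plant.

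**Keywords:** Security index, data-driven method, sampled-data systems, structured systems, zeros

## 1. Introduction

An operator with limited resources needs to know which actuators and sensors are easiest to attack. The security index of Milošević et al. (2020) answers this by counting the components that a perfectly undetectable attack on a given component must use. Gracy et al. (2021) expressed its generic value through vertex-disjoint paths. Shinohara et al. (2025) removed the need for a model: their index $\rho(i)$, built from persistently exciting input/output data (I/O data), equals the index of the discrete-time system that produced the data.

That system usually arises by sampling a physical plant. Moreover, an attack only needs to hide in the sensor noise. This leads to the question studied here: *How many components does an attacker need against a sampled plant with noisy sensors, and can I/O data reveal this number?*

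We answer it for stable plants and open-loop attacks of finite duration. The results hold for every sampling period and almost every value of the plant parameters specified in Section 2.1.

1. We determine the unit-circle zeros of all minors of the sampled transfer matrix. The only possible zero of a nonzero minor is $z=1$. Its multiplicity can be read from an explicit matrix pencil that does not involve the sampling period (Theorem 3).
2. We obtain the exact growth order of the stealthy amplitude for every set of compromised components, and hence the security index $\delta^*(i)$ under noise (Theorem 4). For dedicated components and generic weights, the order is given by minimum-cost flows (Corollary 5).
3. In strongly connected networks with linearly independent actuators and linearly independent sensors, $\delta^*(i)$ equals the continuous-time index whenever the latter is finite. The sampled noise-free index instead gives every component the same value (Corollary 6). In other networks, $\delta^*(i)$ can be finite when both of those indices are infinite.
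4. We compute $\delta^*(i)$ from exact data under the conditions used for $\rho(i)$ (Proposition 7).

It is classical that sampling changes zeros and decoupling properties (Åström et al., 1984; Grizzle and Shor, 1988), and Kim et al. (2018) used fast actuation to build attacks. The connection between zeros and unbounded stealthy impact is also known (Teixeira et al., 2015a), as are slow bias attacks (Teixeira et al., 2015b). The closest work is Naghnaeian et al. (2015). They observed that multiple zeros on the unit circle permit polynomially growing attacks, and that a simple zero at $1$ can survive fast output sampling. These works do not determine the boundary zeros of a sampled network from its structure, which is our main task. Our use of minors and flows follows structured systems theory (van der Woude, 1991; Murota, 2000).

Section 2 sets up the problem. Section 3 defines, characterizes, and computes the index. Section 4 concludes.

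**Notation.** The $j$th unit vector is $e_j$. The submatrix of $F$ with rows $Y$ and columns $X$ is $F_{Y,X}$, and $P_\Gamma$ consists of the columns of $P$ in $\Gamma$. The *order* of a function of $\zeta$ is its order of vanishing at $\zeta=0$; the zero function has order $\infty$. Ranks of rational matrices are normal ranks. We write $f\asymp g$ if $f/g$ lies between two positive constants (for large $T$, when $T$ is the variable). A minimum over the empty set is $\infty$.

## 2. Problem Formulation

### 2.1 System Model and Data Representation

The plant $\dot x=Ax+B_cu$, $y=Cx$ has $n$ states, $m$ actuators, and $p$ sensors. Its transfer matrix is $G(s)$. With a zero-order hold and sampling period $h>0$, it becomes

$$G_h(z)=C(zI-e^{Ah})^{-1}A^{-1}(e^{Ah}-I)B_c .$$

**Assumption 1.** The matrix $A$ is Hurwitz, and the plant belongs to one of two families with parameter $\theta$.

**(N) Networks.** For arbitrary fixed real $W,B,C$ and $\theta=(\tau,d)\in\mathbb R^{2n}$,

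$$\tau_j\dot x_j=-d_jx_j+(Wx)_j+(Bu)_j,\qquad j=1,\dots,n .$$

The graph has an edge $l\to j$ if $W_{jl}\ne0$ and $l\ne j$. Every node is considered to reach itself. Let $\mathcal A$ be the algebra of complex matrices $F$ with $F_{jl}=0$ unless $l$ reaches $j$. Put $K=(\operatorname{diag}d-W)^{-1}$.

**(D) Plants with one free damping.** Here $A=A_0+\theta bc^\top$ with $\theta\in\mathbb R$, the triple $(A_0,b,c^\top)$ is minimal, and $c^\top b\ne0$. The real matrices $B_c=B$ and $C$ are arbitrary and fixed. Let $\mathcal A=\mathbb C^{n\times n}$ and $K=-A^{-1}$.

In both families, $G_h(1)=G(0)=CKB$. Family (N) allows symmetric, Laplacian, or unit couplings. Family (D) allows higher-order dynamics, such as a mechanical structure that is controllable and observable from one damper.

*Almost every plant* means that the fixed matrices and $h$ are arbitrary, and that a Lebesgue null set of $\theta$ is then excluded. In the proofs, a complex $\theta$ is *admissible* if $A$ is defined and invertible. The admissible parameters form a connected open set.

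The data consist of one I/O trajectory of the sampled plant. Let $\mathcal H$ be its Hankel matrix of depth $2L$, containing all inputs and outputs. The next assumption is needed only for statements about data.

**Assumption 2.** The sampled plant is controllable and observable, and $L\ge n$. The data are exact, and the input is persistently exciting of order $n+2L$.

Under Assumption 2, the vectors $\mathcal Hg$ are exactly the I/O trajectories of length $2L$ (Willems et al., 2005).

### 2.2 Attack Model

Of the sensors, $\nu$ are protected. Let $\mathcal U$ be the other sensors, and let $\mathcal I$ consist of these and the actuators. The attacker knows the plant and adds a deterministic sequence $a$ to the digital channels in a set $\Gamma\subseteq\mathcal I$. Its actuator signals pass through the same hold as the control input.

The sensors carry independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. An operator who knows the plant, its initial state, and the control input can subtract the nominal response. What remains is

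$$Pa+\text{noise},\qquad P\triangleq[\,G_h\ \ I_{\mathcal U}\,].$$

Following Bai et al. (2017), we require stealth against every detector. The detector may know $a$ and observe forever. By the Neyman–Pearson lemma, the largest difference between its detection and false-alarm probabilities is

$$\operatorname{erf}\!\big(\|Pa\|_2/(2\sqrt2\,\sigma)\big).$$

A stealth requirement is therefore a bound on $\|Pa\|_2$.

### 2.3 Noise-Free Security Indices

A perfectly undetectable attack has $Pa=0$. The resulting index of the sampled plant is (Milošević et al., 2020)

$$\delta_h(i)=\min\{|\Gamma|:\ i\in\Gamma\subseteq\mathcal I,\ \operatorname{rank}P_\Gamma=\operatorname{rank}P_{\Gamma\setminus i}\}.$$

This is the number that $\rho(i)$ recovers in Theorem 1 of Shinohara et al. (2025). Replacing $G_h$ by $G(s)$ gives the continuous-time index $\delta_c(i)$. Replacing it by $G(0)$ gives the static index $\delta_0(i)$.

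## 3. Security Index under Noise

### 3.1 Definition

For $i\in\Gamma\subseteq\mathcal I$, the largest stealthy amplitude of duration $T$ is

$$M_T(\Gamma,i)\triangleq\sup\{\|a_i\|_\infty:\ a\text{ is supported on }\Gamma\times[0,T-1],\ \|Pa\|_2\le1\}.$$

We define

$$\boxed{\ \delta^*(i)\triangleq\min\{|\Gamma|:\ i\in\Gamma\subseteq\mathcal I,\ \sup_TM_T(\Gamma,i)=\infty\}.\ }$$

By scaling, $\delta^*(i)$ components suffice to reach any amplitude on component $i$ while making every detector arbitrarily close to guessing. With fewer components, any fixed stealth requirement bounds that amplitude. The index does not depend on $\sigma>0$.

### 3.2 Zeros of the Sampled Plant on the Unit Circle

We compare $G_h(1+\zeta)$ with the pencil

$$G^\sharp(\zeta)\triangleq C(K+\zeta\,\Xi)B, \tag{1}$$

where $\theta$ and the free entries of $\Xi\in\mathcal A$ are indeterminates. For a network, (1) keeps the static gain. It adds an independent direct link, proportional to $z-1$, from each node to each node that it reaches.

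The comparison needs two lemmas. To study a $q\times q$ minor, we delete the other rows of $C$ and columns of $B$. The first lemma replaces the matrix exponential by an arbitrary polynomial.

**Lemma 1.** *Suppose that Assumption 1 holds, and fix a minor. Let $\omega_0$ be the least order of*

$$\det\big(G(0)+\zeta\,Cf(A)B_c\big) \tag{2}$$

*over all admissible $\theta$ and complex polynomials $f$. For almost every plant, $\det G_h(1+\zeta)$ has order $\omega_0$. If $\omega_0<\infty$, then for almost every plant $\det G_h$ has no zero on $\{|z|=1,\ z\ne1\}$.*

**Proof.** *Step 1: independence of the sampled poles.* We first show that the eigenvalues $\lambda_j(\theta)$ of $A$ are generically distinct, and that no nontrivial integer combination of them is constant. Such a relation would persist under analytic continuation.

In family (N), take $\tau=\mathbf 1$ and $d=td^0$, where $d^0$ has rationally independent entries. Gershgorin's theorem gives $\lambda_j=-td^0_j+O(1)$ as $t\to\infty$, which proves both claims.

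In family (D), the characteristic polynomial is $\chi_0-\theta\chi_1$, where $\chi_0,\chi_1$ are coprime and have degrees $n,n-1$. It is irreducible over $\mathbb C(\theta)$, so its roots are distinct and continuation permutes them transitively. Exactly one root is unbounded as $\theta\to\infty$. Since any root can be continued to that one, every coefficient of a relation must vanish.

Work on a small ball of admissible parameters where the $\lambda_j$ are distinct and holomorphic. Put $\mathbb K=\mathbb C(\theta,\lambda_1,\dots,\lambda_n)$. The functions $\mu_j=e^{h\lambda_j}$ are algebraically independent over $\mathbb K$. This is a special case of Ax (1971), and it has the following short proof.

Suppose that there is a relation $\sum a_le^{g_l}=0$, where $a_l\in\mathbb K\setminus\{0\}$ and the $g_l$ are distinct integer combinations of the $h\lambda_j$. Take a shortest one, divide by its first term, and differentiate. Minimality forces every term of the normalized relation to be constant. Hence $e^g\in\mathbb K$ for some nonconstant $g\in\mathbb K$. After restriction to a generic line, $g$ and $e^g$ are meromorphic on a compact Riemann surface. But $dg$ has a multiple pole, whereas $d(e^g)/e^g$ has only simple poles. This is a contradiction.

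*Step 2: the order at $z=1$.* Let $\Pi_j$ be the spectral projectors of $A$. Put $R_j=-C\Pi_jB_c/\lambda_j$ and $w_j=1/(1-\mu_j)$. The $R_j$ have entries in $\mathbb K$, the $w_j$ are algebraically independent over $\mathbb K$, and

$$G(0)=\sum_jR_j,\qquad G_h(1+\zeta)=\sum_j\frac{R_j}{1+\zeta w_j}.$$

Define $\Phi(\xi)=\det\sum_j(1+\xi_j)R_j\in\mathbb K[\xi]$. On the ball, (2) equals $\Phi(\zeta\xi)$ with $\xi_j=-\lambda_jf(\lambda_j)$, and interpolation allows any $\xi$. For fixed $f$, the coefficients of (2) are rational in $\theta$. Thus $\omega_0$ is the lowest degree of a term of $\Phi$.

The polynomial $\Lambda(z)=\det(zI-e^{Ah})^q\det G_h(z)$ has coefficients that are holomorphic on the admissible set. On the ball,

$$\Lambda(1+\zeta)=\Psi(\zeta w)\prod_j(1-\mu_j)^q,$$

where

$$\Psi(x)\triangleq\Phi\Big(\frac{-x_1}{1+x_1},\dots,\frac{-x_n}{1+x_n}\Big)\prod_j(1+x_j)^q\in\mathbb K[x].$$

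If $\Phi=0$, then $\Lambda=0$ everywhere, and we are done. Otherwise $\Psi$ has lowest degree $\omega_0$ and some highest degree $\omega_0+l$. By independence of the $w_j$, we have $\Lambda=(z-1)^{\omega_0}\Lambda_0$, where $\Lambda_0$ has generic degree $l$ and $\Lambda_0(1)$ is a nonzero function of $\theta$.

*Step 3: the rest of the circle.* The resultant of $\Lambda_0(z)$ and $z^l\Lambda_0(1/z)$ is, up to a nonzero factor, a polynomial in $w$ over $\mathbb K$. (For $l=0$, take it to be $1$.) In terms of the roots $z_a$ of $\Lambda_0$, it is a power of the leading coefficient times $\prod_{a,b}(1-z_az_b)$.

Choose $w^0\in\mathbb K^n$ at which the lowest and highest homogeneous parts of $\Psi$ are nonzero. Let $\zeta_1,\dots,\zeta_l$ be the nonzero roots of $\Psi(\zeta w^0)$ in an algebraic closure of $\mathbb K$. Substituting $w=w^0/t$ gives $z_a=1+t\zeta_a$, and

$$1-z_az_b=-t(\zeta_a+\zeta_b+t\zeta_a\zeta_b)\neq0$$

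for all but finitely many $t$. Hence the resultant is a nonzero polynomial in $w$, and therefore a nonzero function of $\theta$.

The resultant and $\Lambda_0(1)$ are holomorphic, so both are nonzero for almost every real $\theta$. A unit-circle root $z$ of the real polynomial $\Lambda_0$ would give the root $\bar z=1/z$, making the resultant zero. Finally, stability implies that $\det(zI-e^{Ah})$ has no zero on the circle. ∎

The polynomials in $A$ form a space of dimension at most $n$, whereas $\Xi$ can have $n^2$ free entries. The second lemma shows that varying the diagonal makes up for this difference.

For a polynomial in $\mathbb C[\zeta,\varepsilon]$, let $\operatorname{val}$ be its lexicographically least exponent pair, comparing the exponent of $\zeta$ first. Set $\operatorname{val}0=\infty$. Valuations add under multiplication. For finite $v$, the inequality $\operatorname{val}\le v$ survives small changes of the coefficients.

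Let $D,C,B$ be matrices over $\mathbb C[\zeta,\varepsilon]$ of sizes $q\times q$, $q\times n$, and $n\times q$. For node sets of equal size, define

$$Z(Y,X)\triangleq\det\begin{bmatrix}D&C_{\cdot,Y}\\B_{X,\cdot}&0\end{bmatrix}.$$

Expanding $\det\begin{bmatrix}D&CF\\-B&I\end{bmatrix}$ gives

$$\det(D+CFB)=\sum_{|X|=|Y|}(-1)^{|X|}\det F_{Y,X}\;Z(Y,X). \tag{3}$$

Call $(X,Y)$ *matched* if some bijection $X\to Y$ sends each node to one that it reaches in the graph of $W$. The empty pair is matched. If $F\in\mathcal A$, only matched pairs contribute to (3).

**Lemma 2.** *For any $W$ and any such $D,C,B$, there are a complex diagonal matrix $\Theta$ and a complex polynomial $f$ with*

$$\operatorname{val}\det\big(D+Cf(W+\Theta)B\big)=\min_{(X,Y)\text{ matched}}\operatorname{val}Z(Y,X).$$

**Proof.** The inequality $\ge$ follows from (3). For the converse, fix a matched pair with $v=\operatorname{val}Z(Y,X)<\infty$. We find $\Theta,f$ giving valuation at most $v$, by induction on $n$. We may assume that $W$ has zero diagonal, and we write $A=W+\Theta$ within this proof.

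Suppose first that $X=Y$, which includes $n\le1$. By (3), the coefficient of $\prod_{j\in X}\xi_j$ in $\det(D+C\operatorname{diag}(\xi)B)$ is $\pm Z(X,X)$. Some $\xi$ therefore gives valuation at most $v$. As the entries of $\Theta$ move far apart, the spectral projectors of $A$ tend to $e_je_j^\top$. Thus polynomials in $A$ approximate $\operatorname{diag}(\xi)$, which settles this case. From now on, $X\ne Y$.

*Step 1: removing two nodes.* A pair is matched exactly when the graph carries a nonnegative integer flow with net outflow $\mathbf 1_X-\mathbf 1_Y$. Choose such a flow with the least sum over the edges. Its support is acyclic.

Take a maximal path in the support, from $x$ to $y$. No flow enters $x$, so $x\in X\setminus Y$ and exactly one unit leaves $x$. Similarly, $y\in Y\setminus X$, exactly one unit enters $y$, and none leaves. Subtracting the path shows that $(X\setminus x,Y\setminus y)$ is matched in the graph induced on the set $Q$ of nodes other than $x,y$.

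Apply the induction hypothesis on $Q$. To do so, border $D$ by $Ce_y$ and $e_x^\top B$, and pad the remaining parts of $C$ and $B$ by zeros. We obtain $A_Q=W_{Q,Q}+\Theta_Q$ and $F_Q=f_Q(A_Q)$ such that

$$\operatorname{val}\det\begin{bmatrix}D+C(0\oplus F_Q)B&Ce_y\\e_x^\top B&0\end{bmatrix}\le v. \tag{4}$$

With $E=(x,y)$, put

$$\begin{bmatrix}\alpha&\beta\\\gamma&\alpha'\end{bmatrix}(\lambda)\triangleq W_{E,E}+W_{E,Q}(\lambda I-A_Q)^{-1}W_{Q,E}.$$

These four functions are bounded as $\lambda\to\infty$. When expanded in the variables $(\lambda-\Theta_{jj})^{-1}$, $j\in Q$, the function $\gamma$ is a sum over walks from $x$ to $y$. A shortest path contributes a monomial that no other walk contributes, because distance from $x$ determines the order of its nodes. We can therefore perturb $\Theta_Q$, preserving (4), so that $\gamma\not\equiv0$. Fix this $\Theta_Q$.

*Step 2: separating the two nodes spectrally.* Fix a circle enclosing the spectrum of $A_Q$. As $|\Theta_{xx}|,|\Theta_{yy}|\to\infty$, the resolvent $(tI-A)^{-1}$ tends uniformly on this circle to $0\oplus(tI-A_Q)^{-1}$. Thus exactly two eigenvalues of $A$ lie outside the circle, and

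$$F_0\triangleq\frac1{2\pi\mathrm i}\oint f_Q(t)(tI-A)^{-1}dt\ \longrightarrow\ 0\oplus F_Q .$$

The matrix $F_0$ is a polynomial in $A$ and depends holomorphically on the two large entries. Define

$$D_0=D+CF_0B,\qquad Z_0(\varphi,\psi)=\det\begin{bmatrix}D_0&C\varphi\\\psi B&0\end{bmatrix}.$$

By (4), whenever the two entries are large enough,

$$\operatorname{val}Z_0(\varphi,\psi)\le v\quad\text{for }(\varphi,\psi)\text{ in a fixed neighborhood of }(e_y,e_x^\top). \tag{5}$$

Take a large $\lambda$ with $\gamma(\lambda)\ne0$, and set

$$\Theta_{xx}=\lambda-\alpha(\lambda)-s,\qquad\Theta_{yy}=\lambda-\alpha'(\lambda)-s'.$$

The Schur complement of $\lambda I-A$ onto $E$ is then $\begin{bmatrix}s&-\beta\\-\gamma&s'\end{bmatrix}$.

*Step 3: the case $\beta\equiv0$.* Take $s=s'=0$. Then $\lambda I-A$ has corank one, with right null vector $\varphi=e_y+O(1/\lambda)$ and left null vector $\psi=e_x^\top+O(1/\lambda)$. The product $\varphi\psi$ is a multiple of $\operatorname{adj}(\lambda I-A)$, so it is a polynomial in $A$. By (5), the determinant

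$$\det(D_0+\xi\,C\varphi\psi B)=\det D_0-\xi Z_0(\varphi,\psi)$$

has valuation at most $v$ for a suitable scalar $\xi$.

*Step 4: the case $\beta\not\equiv0$.* Choose $\lambda$ so that also $\beta(\lambda)\ne0$. Put $\varrho=|\lambda|^{1/2}$ and $s'=\beta\gamma/s$, and let $s$ range over the annulus

$$|\beta\gamma|/\varrho<|s|<\varrho .$$

Both diagonal entries stay large, and $\lambda$ stays an eigenvalue. The other eigenvalue $\lambda'$ outside the circle is holomorphic in $s$, because the trace of $A$ and the sum of the enclosed eigenvalues are. Where $\lambda'\ne\lambda$, denote the right and left eigenvectors for $\lambda$ by $\varphi,\psi$, and those for $\lambda'$ by $\varphi',\psi'$.

Where $|s'|>\varrho/2$, the Gershgorin discs of $x$ and $y$ are far from each other and from all other discs. There $\lambda$ belongs to the disc of $x$, and $\lambda'$ to that of $y$. The eigenvectors can be normalized to lie within $O(1/\varrho)$ of the corresponding unit vectors. Where $|s|>\varrho/2$, the roles of $x$ and $y$ are exchanged. By (5), each of the inequalities

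$$\operatorname{val}Z_0(\varphi',\psi)\le v,\qquad \operatorname{val}Z_0(\varphi,\psi')\le v \tag{6}$$

therefore holds somewhere in the annulus.

Remove the discrete set where $\lambda'=\lambda$. The remainder is connected, and the eigenvectors are locally holomorphic on it. Each inequality in (6) is witnessed by a nonzero coefficient, whose vanishing does not depend on the normalization. By the identity theorem, both inequalities hold at some common $s$.

At this $s$, apply Sylvester's determinant identity:

$$Z_0(\varphi',\psi)Z_0(\varphi,\psi')=Z_0(\varphi,\psi)Z_0(\varphi',\psi')-\det D_0\cdot Z_0\Big([\varphi\ \varphi'],\begin{bmatrix}\psi\\\psi'\end{bmatrix}\Big).$$

The left side has valuation at most $2v$. Hence one of the four factors on the right has valuation at most $v$. Up to sign, those factors are the coefficients of $\xi,\xi',1,\xi\xi'$ in

$$\det\big(D_0+C(\xi\varphi\psi+\xi'\varphi'\psi')B\big).$$

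Suitable $\xi,\xi'$ therefore give valuation at most $v$. Both $\varphi\psi$ and $\varphi'\psi'$ are multiples of spectral projectors, so they are polynomials in $A$. This completes the induction. ∎

We can now prove the main structural result.

**Theorem 3.** *Suppose that Assumption 1 holds. For every $h>0$ and almost every plant, each minor of $G_h(1+\zeta)$ has the same order as the corresponding minor of $G^\sharp(\zeta)$. No nonzero minor of $G_h$ vanishes on $\{|z|=1,\ z\ne1\}$.*

**Proof.** Fix a minor, and let $\omega^\sharp$ be the order of $\det G^\sharp$. By Lemma 1, it suffices to prove $\omega_0=\omega^\sharp$. The matrix in (2) is a specialization of (1), with $\Xi=f(A)(\operatorname{diag}\tau)^{-1}$ in family (N) and $\Xi=f(A)$ in family (D). Hence $\omega_0\ge\omega^\sharp$, and we may assume $\omega^\sharp<\infty$.

*Family (N).* Choose a real $d^0$ with nonzero entries at which $K$ is defined and $\det G^\sharp$ still has order $\omega^\sharp$. Dividing the $j$th state equation by $d^0_j$ only reparametrizes the family and $\Xi$. We may thus assume $d^0=\mathbf 1$.

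Put $d=\mathbf 1/\varepsilon$ and $\chi=\det(I-\varepsilon W)$. Then

$$\chi\,C(K+\zeta F)B=D+\tilde CFB,\qquad D\triangleq\varepsilon C\operatorname{adj}(I-\varepsilon W)B,\quad\tilde C\triangleq\zeta\chi C.$$

Apply Lemma 2 to $D,\tilde C,B$, obtaining $\Theta$, $f$, and the minimum $v$. By that lemma and (3), $v$ is also the valuation of $\det(D+\tilde C\Xi B)$ for indeterminate $\Xi\in\mathcal A$. Its $\zeta$-exponent is $\omega^\sharp$: specializing $d$ cannot lower the order, and $\varepsilon=1$ attains it.

Now choose $(\operatorname{diag}\tau)^{-1}=I-\varepsilon\Theta$, which does not affect $K$. Then $A+I/\varepsilon=W+\Theta-\varepsilon\Theta W$. The matrix

$$F(\varepsilon)\triangleq f(A+I/\varepsilon)(\operatorname{diag}\tau)^{-1}$$

is a polynomial in $\varepsilon$ with values in $\mathcal A$, and $F(0)=f(W+\Theta)$. By (3), replacing $F(0)$ with $F(\varepsilon)$ changes the determinant only by terms of valuation greater than $v$. The coefficient of $\zeta^{\omega^\sharp}$ is therefore a nonzero polynomial in $\varepsilon$. A sufficiently small $\varepsilon\ne0$ gives an admissible parameter and a polynomial in $A$ for which (2) has order $\omega^\sharp$.

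*Family (D).* Since $\omega^\sharp<\infty$, both $B$ and $C$ have rank $q$. Let $l$ be the corank of $G(0)$ over $\mathbb C(\theta)$. Let the columns of $V$ and the rows of $V'$ be bases of its right and left kernels over that field. For any $F$, the order of $\det(G(0)+\zeta CFB)$ is at least $l$, with equality exactly when $V'CFBV$ is invertible. In particular, $\omega^\sharp\ge l$. It remains to attain equality with $F=\sum_j\xi_j\Pi_j$.

Write $\Pi_j=\varphi_j\psi_j$. By the Cauchy–Binet formula, we need $l$ indices on which both vector families $(V'C\varphi_j)$ and $(\psi_jBV)$ are independent. By the matroid intersection theorem (Edmonds, 1970), the largest such index set has size

$$\min_J\Big[\operatorname{rank}\Big(V'C\sum_{j\in J}\Pi_j\Big)+\operatorname{rank}\Big(\sum_{j\notin J}\Pi_jBV\Big)\Big].$$

The bracket is submodular in $J$, so the intersection of all minimizers is a minimizer. This intersection is invariant under the Galois group of $\mathbb K/\mathbb C(\theta)$, which permutes the $\Pi_j$ transitively. It is thus empty or contains every index. In either case the bracket equals $l$. ∎

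Theorem 3 says that sampling preserves every static bottleneck but leaks around it in proportion to $z-1$. As far as the orders of minors are concerned, the leaks behave as independent parameters, even when all couplings are fixed.

### 3.3 Characterization of $\delta^*(i)$

Put $P^\sharp=[\,G^\sharp\ \ I_{\mathcal U}\,]$. Let $r(\Gamma)$ be the rank of $P^\sharp_\Gamma$. Let $\omega(\Gamma)$ be the least order of its minors of size $r(\Gamma)$, where the empty minor is $1$. Each minor of $P$ is a constant or, up to sign, a minor of $G_h$. By Theorem 3, the numbers $r(\Gamma)$ and $\omega(\Gamma)$ are therefore the same for $P(1+\zeta)$.

**Theorem 4.** *Suppose that Assumption 1 holds. For every $h>0$, almost every plant, and all $i\in\Gamma\subseteq\mathcal I$, the following hold.*

1. *If $r(\Gamma)=r(\Gamma\setminus i)$, then $M_T(\Gamma,i)=\infty$ for all large $T$.*
2. *Otherwise $\kappa\triangleq\omega(\Gamma)-\omega(\Gamma\setminus i)\ge0$, and*

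$$M_T(\Gamma,i)\asymp\begin{cases}1,&\kappa=0,\\T^{\kappa-1/2},&\kappa\ge1.\end{cases}$$

*In particular,*

$$\delta^*(i)=\min\{|\Gamma|:\ i\in\Gamma,\ \ r(\Gamma)=r(\Gamma\setminus i)\ \text{ or }\ \omega(\Gamma)>\omega(\Gamma\setminus i)\}.$$

**Proof.** Write $P^\sim(z)=P(1/z)^\top$. Let $J\subseteq\Gamma\setminus i$ index a basis of the columns of $P_{\Gamma\setminus i}$. Define a real rational vector $\eta$ by

$$\eta_i=1,\qquad\eta_J=-(P_J^\sim P_J)^{-1}P_J^\sim P_i,$$

with all other entries zero. At all but finitely many points of the unit circle, $P^\perp\triangleq P\eta$ is the part of $P_i$ orthogonal to the columns of $P_{\Gamma\setminus i}$.

Choose a nonzero real polynomial $\pi$ in $z^{-1}$ such that $\pi\eta$ is polynomial in $z^{-1}$. Write $\pi=\nabla^l\pi_0$, where $\nabla=1-z^{-1}$ and $\pi_0(1)\ne0$.

If the ranks agree, then $P^\perp=0$. Every multiple of $\pi\eta$ is an attack of finite duration with zero residual, which proves statement 1.

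Suppose that the ranks differ. Appending $P_i$ to any $r(\Gamma\setminus i)$ columns of $P_{\Gamma\setminus i}$ multiplies their Gram determinant by $\|P^\perp\|^2$. Summing over these column sets and using Cauchy–Binet gives

$$\|P^\perp(z)\|^2=\frac{\sum|\text{minors of }P_\Gamma(z)\text{ of size }r(\Gamma)|^2}{\sum|\text{minors of }P_{\Gamma\setminus i}(z)\text{ of size }r(\Gamma\setminus i)|^2}.$$

By Theorem 3 and stability,

$$\|P^\perp(z)\|\asymp|z-1|^\kappa\qquad(|z|=1). \tag{7}$$

Since $\|P^\perp\|\le\|P_i\|$, we have $\kappa\ge0$.

For the upper bound, any attack on $\Gamma$ satisfies $\|P(z)a(z)\|\ge\|P^\perp(z)\|\,|a_i(z)|$ on the circle. If $\|Pa\|_2\le1$, Parseval's identity and (7) give $\|\nabla^\kappa a_i\|_2=O(1)$. For $\kappa=0$, this bounds $\|a_i\|_\infty$. For $\kappa\ge1$, summing $\kappa$ times from time zero and applying Cauchy–Schwarz gives $\|a_i\|_\infty=O(T^{\kappa-1/2})$.

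For the lower bound, a single pulse suffices when $\kappa=0$. For $\kappa\ge1$, take a nonzero smooth function $\phi$ supported in $[0,1/2]$. Set $\phi_T(k)=\phi(k/T)$ and $a=\pi\eta\,\phi_T$. For large $T$, this attack is supported in $[0,T-1]$. Taylor's theorem gives, uniformly in $k$,

$$a_i(k)=T^{-l}\big(\pi_0(1)\phi^{(l)}(k/T)+O(1/T)\big).$$

Hence $\|a_i\|_\infty\asymp T^{-l}$. By (7),

$$\|Pa\|_2=O(\|\nabla^{l+\kappa}\phi_T\|_2)=O(T^{1/2-l-\kappa}).$$

Rescaling $a$ proves the lower bound. ∎

The formula for $\delta^*(i)$ involves neither the noise level nor the sampling period. We next evaluate it in two cases.

Let $\Gamma_y$ be the sensors in $\Gamma$. Let $G^\sharp[\Gamma]$ be the submatrix of $G^\sharp$ from the attacked actuators to the unattacked sensors. Unimodular column operations reduce $P^\sharp_\Gamma$ to $G^\sharp[\Gamma]\oplus I$, up to a row permutation. By Cauchy–Binet, they preserve the least order of the minors of each size. Therefore $r(\Gamma)=|\Gamma_y|+\operatorname{rank}G^\sharp[\Gamma]$, and $\omega(\Gamma)$ is the least order of a largest nonzero minor of $G^\sharp[\Gamma]$.

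Components are *dedicated* if the columns of $B$ are distinct unit vectors and the rows of $C$ are distinct unit vectors. A *routing* is a family of paths from attacked actuator nodes to unattacked sensor nodes, with distinct initial nodes and distinct final nodes. Paths of length zero are allowed. The *defect* of a routing is the least number of paths whose removal leaves the others vertex-disjoint.

**Corollary 5.** *Consider family (N) with dedicated components and a fixed graph. For almost all edge weights, $r(\Gamma)-|\Gamma_y|$ is the largest size of a routing, and $\omega(\Gamma)$ is the least defect of a routing of that size.*

**Proof.** Laplace expansion gives

$$\det(K+\zeta\Xi)_{Y,X}=\sum_{X_1\subseteq X,\ Y_1\subseteq Y,\ |X_1|=|Y_1|}\pm\,\zeta^{|X_1|}\det\Xi_{Y_1,X_1}\det K_{Y\setminus Y_1,X\setminus X_1}.$$

Different terms contain different monomials in $\Xi$, so they cannot cancel. The minor of $\Xi$ is nonzero exactly when $(X_1,Y_1)$ is matched. The minor of $K$ is generically nonzero exactly when vertex-disjoint paths join $X\setminus X_1$ onto $Y\setminus Y_1$ (van der Woude, 1991). The order is therefore the least defect of a routing from $X$ onto $Y$. ∎

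Both numbers come from one minimum-cost maximum flow. Give each node, each attacked actuator, and each unattacked sensor capacity one. The original edges have cost zero. Add a bypass of cost one from each actuator directly to each sensor that it reaches.

**Example.** Take $q$ blocks with generic weights. In block $j$, two actuator nodes $u_j,u_j'$ point to a hub $v_j$. The hub points to two nodes $y_j,y_j'$ with protected sensors. Add the edges $u_{j+1}\to y_j'$ for $j<q$, and let $\Gamma$ contain all $2q$ actuators.

A routing of size $2q$ exists, so $\delta_h=\infty$ for every actuator. Starting from block 1, every such routing is forced to stay within the blocks. Hence $\omega(\Gamma)=q$. Without $u_1$, the $2q-1$ paths $u_j'\to v_j\to y_j$ and $u_{j+1}\to y_j'$ are disjoint, so $\omega(\Gamma\setminus u_1)=0$. Therefore

$$M_T(\Gamma,u_1)\asymp T^{q-1/2}.$$

Every exponent in Theorem 4 thus occurs in a network whose sampled noise-free indices are all infinite.

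Now take $q=2$. The four columns of $G(s)$ have rank three, and their only relation is between $u_1$ and $u_1'$. Thus $\delta_c(u_2)=\infty$. However, $\omega(\Gamma)=2$ and $\omega(\Gamma\setminus u_2)=1$, so

$$\delta_c(u_2)=\delta_h(u_2)=\infty,\qquad\delta^*(u_2)\le4 .$$

Here the attacker uses the sampling leak around the first hub to cancel the trace of $u_2$ at $y_1'$. Neither noise-free index shows this vulnerability.

**Corollary 6.** *Consider family (D), or family (N) with a strongly connected graph. For every $h>0$ and almost every plant, $\kappa\in\{0,1\}$ and*

$$\delta^*(i)=\min\{\delta_0(i),\delta_h(i)\}.$$

*In family (N), also $\delta_0=\delta_c$. If $B$ has full column rank and $C$ has full row rank, then for every $i$*

$$\delta_h(i)=\begin{cases}p+1,&m>\nu,\\\infty,&m\le\nu,\end{cases}$$

*and $\delta^*(i)=\delta_0(i)$ whenever $\delta_0(i)$ is finite.*

**Proof.** All entries of $\Xi$ are free. A minor of $G^\sharp$ is therefore nonzero exactly when its rows of $C$ and its columns of $B$ are independent. The corresponding submatrix of $C\Xi B$ is then arbitrary, so the order of the minor is the corank of the corresponding submatrix of $G(0)$.

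A largest invertible submatrix of $G^\sharp[\Gamma]$ at $\zeta=0$ extends to a largest nonzero minor. Consequently $\omega(\Gamma)=r(\Gamma)-r_0(\Gamma)$, where $r_0(\Gamma)=\operatorname{rank}P_\Gamma(1)$. When $r(\Gamma)>r(\Gamma\setminus i)$, this gives

$$\kappa=1-\big(r_0(\Gamma)-r_0(\Gamma\setminus i)\big).$$

The formula for $\delta^*$ follows from Theorem 4.

In family (N), $G(s)=C(\operatorname{diag}(d+s\tau)-W)^{-1}B$. The generic ranks of its submatrices are attained at $s=0$, so $\delta_0=\delta_c$.

Under the full-rank conditions, every minor of $G_h$ is nonzero. Hence any $p$ columns of $[G_h\ I]$ are independent. A dependent set containing $i$ exists exactly when $|\mathcal I|=m+p-\nu\ge p+1$, and the smallest has size $p+1$. Finally, a finite $\delta_0(i)$ is at most $p+1$. ∎

For instance, take an undirected star with two actuated leaves and at least two other leaves carrying protected sensors. Its sampled noise-free indices are infinite. Nevertheless $\delta^*=2$, and the stealthy amplitude grows like $\sqrt T$.

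### 3.4 Computation of $\delta^*(i)$

Theorem 3 shows that $z=1$ is the only point of the circle that needs a separate test. In the time domain, this point corresponds to trajectories that are polynomial in time. We find them by adapting the subspace recursions of Shinohara et al. (2025).

Let $H_-$ and $H_+$ be obtained from $\mathcal H$ by deleting its last and first time step, respectively. Let $\mathcal H_i$ consist of the rows of component $i$. Let $\mathcal V_\Gamma$ be the space of $g$ for which $\mathcal Hg$ vanishes on all channels outside $\Gamma$, including the protected sensors. Define

$$\mathcal R_0\triangleq\ker\mathcal H,\qquad\mathcal R_{t+1}\triangleq\{g\in\mathcal V_\Gamma:\ (H_+-H_-)g\in H_-\mathcal R_t\}. \tag{8}$$

**Proposition 7.** *Suppose that Assumptions 1 and 2 hold. The sequence (8) reaches a limit $\mathcal R_\infty(\Gamma)$ within $\operatorname{rank}\mathcal H$ steps. For every $h>0$ and almost every plant,*

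$$\delta^*(i)=\min\{|\Gamma|:\ i\in\Gamma\subseteq\mathcal I,\ \mathcal R_\infty(\Gamma)\not\subseteq\ker\mathcal H_i\}.$$

**Proof.** Let $\Delta$ be the forward difference. A rational function without a pole at $1$ acts on polynomial sequences through its Taylor series at $z=1+\Delta$.

A pair of polynomial sequences $(u,y)$ is a plant trajectory exactly when $y=G_h(1+\Delta)u$. Indeed, this formula gives one response to $u$. Any other response differs from it by a decaying sequence, and a decaying polynomial is zero. Setting $a=(u,-y_{\mathcal U})$ thus identifies polynomial trajectories supported on $\Gamma$ with polynomial solutions of $P(1+\Delta)a=0$ supported on $\Gamma$.

We claim that such a solution with $a_i\not\equiv0$ exists exactly when $\sup_TM_T(\Gamma,i)=\infty$. Use the notation of the proof of Theorem 4.

If the supremum is infinite, then $P^\perp$ vanishes at $1$, so $\pi P^\perp$ vanishes there to order greater than $l$. Apply $(\pi\eta)(1+\Delta)$ to the sequence $k^l$. This gives a solution whose $i$th entry is a nonzero constant.

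If the supremum is finite, then $\kappa=0$. By (7), the row $(P^\perp)^\sim/((P^\perp)^\sim P^\perp)$ has no pole at $1$. Its product with $P_\Gamma$ selects component $i$. Hence every polynomial solution has $a_i\equiv0$, which proves the claim.

Next we show by induction that $g\in\mathcal R_t$ exactly when $\mathcal Hg$ is the initial window of a polynomial trajectory of degree less than $t$ supported on $\Gamma$. For $t=0$, this is the zero trajectory.

If $w$ is such a trajectory of degree at most $t$, then $\Delta w$ is one of degree less than $t$. Representing their windows by $g$ and $g'$ gives $(H_+-H_-)g=H_-g'$. Thus $g\in\mathcal R_{t+1}$.

Conversely, suppose that this equation holds with $g\in\mathcal V_\Gamma$ and $g'\in\mathcal R_t$. Let $w'$ be a polynomial trajectory associated with $g'$. Define $w$ by $\Delta w=w'$, taking $w(0)$ from $\mathcal Hg$. Then $w$ has degree at most $t$, is supported on $\Gamma$, and has initial window $\mathcal Hg$. Each later window is the preceding one plus a window of $w'$, so every window is a plant trajectory. Consecutive windows overlap in $2L-1\ge n$ samples. By observability their states agree, and $w$ is a trajectory.

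The spaces $\mathcal R_t$ therefore increase from $\ker\mathcal H$. They stop as soon as two consecutive ones agree, which gives the bound on the number of steps. Finally, a trajectory with $w_i\not\equiv0$ can be shifted so that $w_i(0)\ne0$. Together with the claim, this proves the formula. ∎

**Algorithm 1: Computing $\delta^*(i)$ from I/O data**

*Input:* $\mathcal H$, $\mathcal I$, and $i$.

1. Enumerate the sets $\Gamma\subseteq\mathcal I$ containing $i$ in order of increasing size.
2. For each set, iterate (8) until the subspace stops changing.
3. If $\mathcal R_\infty(\Gamma)\not\subseteq\ker\mathcal H_i$, return $|\Gamma|$.
4. If no set passes the test, return $\infty$.

The algorithm needs no knowledge of the graph, the sampling period, or the noise level. Each test takes polynomially many arithmetic operations. As with $\rho(i)$, the number of sets can be exponential.

## 4. Conclusion

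For almost every stable plant in families (N) and (D), the unit-circle zeros of the sampled minors are determined by the static gain and by reachability. This gives the exact growth order of stealthy attacks of finite duration and the corresponding security index under sensor noise. The index can be strictly smaller than both noise-free indices, yet it is computable from the same data as $\rho(i)$.

The constants in the growth law depend on the plant and the sampling period. We have not treated attackers who use feedback, attacks that never end, or noise in the data used to compute the index.

## References

Åström, K.J., Hagander, P., and Sternby, J. (1984). Zeros of sampled systems. *Automatica*, 20(1).

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93(2).

Bai, C.-Z., Pasqualetti, F., and Gupta, V. (2017). Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. *Automatica*, 82.

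Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.

Gracy, S., Milošević, J., and Sandberg, H. (2021). Security index based on perfectly undetectable attacks: Graph-theoretic conditions. *Automatica*, 134. See also arXiv:2003.05752.

Grizzle, J.W. and Shor, M.H. (1988). Sampling, infinite zeros and decoupling of linear systems. *Automatica*, 24(3).

Kim, J., Park, G., Shim, H., and Eun, Y. (2018). A zero-stealthy attack for sampled-data control systems via input redundancy. arXiv:1801.03609.

Milošević, J., Teixeira, A., Johansson, K.H., and Sandberg, H. (2020). Actuator security indices based on perfect undetectability: Computation, robustness, and sensor placement. *IEEE Transactions on Automatic Control*, 65(9).

Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer.

Naghnaeian, M., Hirzallah, N., and Voulgaris, P.G. (2015). Dual rate control for security in cyber-physical systems. arXiv:1504.07586.

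Shinohara, T., Johansson, K.H., and Sandberg, H. (2025). Security index from input/output data: Theory and computation. arXiv:2511.09524.

Teixeira, A., Sandberg, H., and Johansson, K.H. (2015a). Strategic stealthy attacks: The output-to-output $\ell_2$-gain. In *IEEE Conference on Decision and Control*.

Teixeira, A., Shames, I., Sandberg, H., and Johansson, K.H. (2015b). A secure control framework for resource-limited adversaries. *Automatica*, 51.

van der Woude, J.W. (1991). A graph-theoretic characterization for the rank of the transfer matrix of a structured system. *Mathematics of Control, Signals, and Systems*, 4.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4).
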